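# A Short Proof of Competitive Prediction Under Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kozat and Singer showed that a bounded individual signal can be predicted from its noisy past nearly as well as by any member of a finite class, any $p$th-order linear predictor, or any switching linear predictor. We give a short, self-contained proof of all three results, in expectation and in probability, with the same algorithms and the same leading constants. The linear case follows by completing one square, because the predictor's weights nearly minimize a loss that includes the sample about to be predicted. The switching case follows by tracking one weight per segment. The noise is handled once, and no eigenvalue estimate is needed. Some remainder terms in the original statements require correction, as we show by example.**

***Index Terms*—Additive noise, individual sequences, least squares, regret, universal prediction.**

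## I. Introduction

In this note, we revisit the prediction problem of Kozat and Singer [1]. An arbitrary deterministic signal with $|x[t]|\le A_x$ is observed as $y[t]=x[t]+z[t]$. The noise is i.i.d. with mean zero, variance $\sigma_z^2>0$ and $|z[t]|\le A_z$. Hence $|y[t]|\le A_y\triangleq A_x+A_z$. A predictor is *sequential* if its output at time $t$ is a function of $y[1],\ldots,y[t-1]$. The regret of a sequential predictor $\hat x$ against a sequential competitor $u$ is

$$\Delta_x\triangleq\sum_{t=1}^n\left\{(x[t]-\hat x[t])^2-(x[t]-u[t])^2\right\}.$$

As in the theorems of [1], the competitor may be chosen with knowledge of the whole clean signal, and is fixed before the noise is drawn. We write $\Delta_y$ for the same sum with $y[t]$ in place of $x[t]$.

This setting goes back to Weissman and Merhav [2] for binary signals and to Zeitler and Singer [3] for linear prediction. The proofs in [1] pass from $\Delta_x$ to $\Delta_y$ and then quote four results: a finite mixture bound [4], a least squares bound obtained through universal probability assignment [5], a bound for a mixture over all switching patterns [6], and an eigenvalue bound on the predictions [3]. We assume none of them.

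The main work lies in the least squares bound, which is due to Vovk [7] and Azoury and Warmuth [8]; see also [9, Th. 11.8] and [10]. The shortest earlier proof we know is in Orabona's text [11]. It splits each loss, moves the quadratic part into a time-varying regularizer, and invokes a general regret theorem for strongly convex regularizers. We leave the loss intact and observe that, at the predictor's own weights, the gradient of the accumulated loss has only one term. Completing the square then gives an inequality that telescopes. No general regret theorem, dual norm, Gaussian integral or update formula for a matrix inverse is needed. The same inequality bounds the energy of the predictions, and this replaces the eigenvalue bound.

The devices we use have earlier sources. The telescoping is the "be the leader" argument [12], in the form of McMahan's strong FTRL lemma [13], which also underlies [11]. The determinant estimate is standard [9]. So is the one-step mixture inequality, which we reproduce unchanged (see [14, App. A]). Tracking the weight of one restarted predictor is the method of Hazan and Seshadhri [15]. We show that it recovers the constants of [1] without a sum over switching patterns. The noise is treated by the exponential martingale method, as in Freedman [16].

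Section II proves the three theorems. Section III gives examples concerning the remainder terms and constants of [1].

## II. Prediction Under Noise

We set $y[t]=0$ for $t\le0$ and write $(a)^+$ for $a$ clipped to $[-A_y,A_y]$. Let $c=8A_y^2$ and $\kappa=A_y^2/\delta$, where $\delta>0$ is the regularization parameter.

We read the statements of [1] with two corrections, both explained in Section III. First, the deviation in each probability bound is of order $\epsilon$ per sample, hence $n\epsilon$ in total. Second, $O(\delta)$ stands for a term that depends on $\delta$ but not on $n$. We give these terms explicitly. They are $O(\delta)$ in the literal sense whenever $\delta$ is bounded away from zero.

The following lemma contains all the probability we need.

*Lemma 1:* Let $\hat x$ and $u$ be sequential and bounded for $t\le n$, and put $g_t=2(\hat x[t]-u[t])$. Suppose that $\Delta_y\le\Gamma$ for every noise realization, where $\Gamma$ is a constant. Then $E\Delta_x\le\Gamma$. Moreover, for any constant $A>0$,

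$$\Pr\Big\{\Delta_x>\Gamma+n\epsilon,\ \max_{t\le n}|g_t|\le A\Big\}\le\exp\Big(-\frac{n\epsilon^2}{4A^2\sigma_z^2}\Big),\qquad 0<\epsilon\le\frac{2A\sigma_z^2}{A_z},\tag{1}$$

$$\Pr\Big\{\Delta_x>\Gamma+n\epsilon,\ \sum_{t\le n}g_t^2\le nA^2\Big\}\le\exp\Big(-\frac{n\epsilon^2}{4A^2A_z^2}\Big),\qquad \epsilon>0.\tag{2}$$

*Proof:* Expanding the squares gives $\Delta_x=\Delta_y+M$, where $M=\sum_tg_tz[t]$. Since $g_t$ depends only on earlier noise, $EM=0$.

Let $\psi(\theta)=\ln Ee^{\theta z[1]}$. By successive conditioning, $\exp\{\lambda M-\sum_t\psi(\lambda g_t)\}$ has mean one. For $V>0$ and $\lambda=\epsilon/(2V)$, Markov's inequality therefore gives

$$\Pr\Big\{M>n\epsilon,\ \sum_t\psi(\lambda g_t)\le n\lambda^2V\Big\}\le e^{-n\epsilon^2/(4V)}.$$

If $|\theta|A_z\le1$, then $\psi(\theta)\le\theta^2\sigma_z^2$, because $e^a\le1+a+a^2$ for $|a|\le1$. Taking $V=A^2\sigma_z^2$ proves (1), whose range of $\epsilon$ is exactly $\lambda AA_z\le1$. If $|\theta|A_z>1$, then $\psi(\theta)\le|\theta|A_z\le\theta^2A_z^2$. Thus $\psi(\theta)\le\theta^2A_z^2$ for all $\theta$, and $V=A^2A_z^2$ proves (2). □

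### A. Finite Competition Class

Given sequential predictors $\hat x_1,\ldots,\hat x_m$, the first algorithm of [1] is

$$\hat x_{y,1}[t]=\sum_{j=1}^m\mu_j[t]\,(\hat x_j[t])^+,\qquad \mu_j[t]\propto\exp\Big(-\frac1c\sum_{l<t}\big(y[l]-(\hat x_j[l])^+\big)^2\Big),$$

where the weights sum to one.

*Theorem 1:* Let $\Gamma_1=8A_y^2\ln m$ and $A=4A_y$. For all $n$ and $j$, and $0<\epsilon\le2A\sigma_z^2/A_z$, the regret of $\hat x_{y,1}$ against $\hat x_j$ satisfies

$$E\Delta_x\le\Gamma_1,\qquad \Pr\{\Delta_x>\Gamma_1+n\epsilon\}\le\exp\Big(-\frac{n\epsilon^2}{4A^2\sigma_z^2}\Big).$$

The idea is that a predictor gains weight whenever it beats the mixture, and no weight can exceed one.

*Proof of Theorem 1:* Consider one step with outcome $|y|\le A_y$, real predictions $u_i$, positive weights $\mu_i$ summing to one, and output $\hat x=\sum_i\mu_i(u_i)^+$. Put

$$f(a)=e^{-(y-a)^2/c},\qquad \nu_j=\frac{\mu_jf(u_j)}{\sum_i\mu_if(u_i)}.\tag{3}$$

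The function $f$ is concave where $(y-a)^2\le c/2$, and so on $[-A_y,A_y]$. Hence $\sum_i\mu_if(u_i)\le\sum_i\mu_if((u_i)^+)\le f(\hat x)$, which gives

$$(y-\hat x)^2-(y-u_j)^2\le c\ln\frac{\nu_j}{\mu_j}.\tag{4}$$

At time $t$, take $u_i=(\hat x_i[t])^+$, so that $\nu_j=\mu_j[t+1]$. Summing (4) gives $\Delta_y\le c\ln(m\,\mu_j[n+1])\le\Gamma_1$ against $(\hat x_j)^+$. Since $|g_t|\le4A_y$, Lemma 1 proves both claims against $(\hat x_j)^+$. Removing the clipping from the competitor cannot increase $\Delta_x$. □

### B. Linear Prediction

Let $\boldsymbol v_t=[y[t-1],\ldots,y[t-p]]^T$. The second algorithm of [1] is $\hat x_{y,2}[t]=\tilde{\boldsymbol w}_t^T\boldsymbol v_t$, where

$$\tilde{\boldsymbol w}_t=\boldsymbol R_t^{-1}\boldsymbol b_{t-1},\qquad \boldsymbol R_t=\delta I+\sum_{l=1}^t\boldsymbol v_l\boldsymbol v_l^T,\qquad \boldsymbol b_t=\sum_{l=1}^ty[l]\boldsymbol v_l.\tag{5}$$

The constant $\lambda_\infty=\min_{1\le t\le n}\lambda_{\min}(\boldsymbol R_t)$ of [1] equals $\delta$, since $\boldsymbol R_1=\delta I$.

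*Theorem 2:* For $\boldsymbol w\in\mathbb R^p$, let $A=2(|\boldsymbol w|_1A_y+p^2A_y^3/\lambda_\infty)$ and

$$\Gamma_2=\delta|\boldsymbol w|_2^2+pA_y^2\ln(n+1)+pA_y^2\ln\max\{1,\kappa\}.$$

For all $n$ and $0<\epsilon\le2A\sigma_z^2/A_z$, the regret of $\hat x_{y,2}$ against $u[t]=\boldsymbol w^T\boldsymbol v_t$ satisfies

$$E\Delta_x\le\Gamma_2,\qquad \Pr\{\Delta_x>\Gamma_2+Kn\epsilon\}\le\exp\Big(-\frac{n\epsilon^2}{4A^2\sigma_z^2}\Big),$$

where $K$ does not depend on $n$, $\epsilon$, $\boldsymbol w$ or the signal.

Here $K$ is the constant implicit in the term $O(\epsilon)$ of [1]. The idea is that $\tilde{\boldsymbol w}_t$, although computed without $y[t]$, almost minimizes the loss up to and including time $t$.

*Proof of Theorem 2:* Let

$$F_t(\boldsymbol a)=\delta|\boldsymbol a|_2^2+\sum_{l=1}^t(y[l]-\boldsymbol a^T\boldsymbol v_l)^2,\qquad h_t=\boldsymbol v_t^T\boldsymbol R_t^{-1}\boldsymbol v_t.$$

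The gradient of $F_t$ at $\tilde{\boldsymbol w}_t$ is $2(\boldsymbol b_{t-1}-\boldsymbol b_t)=-2y[t]\boldsymbol v_t$. Completing the square, we have for every $\boldsymbol d$

$$F_t(\tilde{\boldsymbol w}_t+\boldsymbol d)-F_t(\tilde{\boldsymbol w}_t)=\boldsymbol d^T\boldsymbol R_t\boldsymbol d-2y[t]\boldsymbol v_t^T\boldsymbol d\ \ge\ -y[t]^2h_t.$$

Hence, for every $\boldsymbol a$,

$$(y[t]-\hat x_{y,2}[t])^2=F_t(\tilde{\boldsymbol w}_t)-F_{t-1}(\tilde{\boldsymbol w}_t)\le F_t(\boldsymbol a)-F_{t-1}(\tilde{\boldsymbol w}_t)+A_y^2h_t.\tag{6}$$

The matrix $\boldsymbol R_t^{-1}\boldsymbol R_{t-1}=I-\boldsymbol R_t^{-1}\boldsymbol v_t\boldsymbol v_t^T$ has determinant $1-h_t$. Thus $h_t<1$ and $h_t\le\ln(\det\boldsymbol R_t/\det\boldsymbol R_{t-1})$. Also, $\det\boldsymbol R_n\le(\operatorname{tr}\boldsymbol R_n/p)^p\le\delta^p(1+\kappa n)^p$.

Now sum (6), with $\boldsymbol a=\tilde{\boldsymbol w}_{t+1}$ for $t<n$ and $\boldsymbol a=\boldsymbol w$ for $t=n$. The terms telescope, and $F_0\ge0$, so

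$$\sum_{t=1}^n(y[t]-\hat x_{y,2}[t])^2\le F_n(\boldsymbol w)+A_y^2\min\{n,\ p\ln(1+\kappa n)\}.\tag{7}$$

In particular $\Delta_y\le\Gamma_2$, and Lemma 1 gives the first claim.

For the second, (7) applied to the zero vector bounds its left side by $2nA_y^2$. The triangle inequality in $\mathbb R^n$ gives $\sum_t\hat x_{y,2}[t]^2\le9nA_y^2$, and then $\sum_tg_t^2\le nA_*^2$ with $A_*=2A_y(|\boldsymbol w|_1+3)$. By (2),

$$\Pr\{\Delta_x>\Gamma_2+n\epsilon\}\le\exp\Big(-\frac{n\epsilon^2}{4A_*^2A_z^2}\Big)\qquad\text{for all }\epsilon>0.$$

Replace $\epsilon$ by $K\epsilon$, where $K=(A_z/\sigma_z)\max\{1,3/(p^2\kappa)\}$. Since $A=2A_y(|\boldsymbol w|_1+p^2\kappa)$, we have $KA\sigma_z\ge A_*A_z$, and the claim follows. □

### C. Switching Linear Prediction

A competitor now consists of times $1=t_0<t_1<\cdots<t_{r+1}=n+1$, with $r\ge0$, and vectors $\boldsymbol w_1,\ldots,\boldsymbol w_{r+1}\in\mathbb R^p$. It predicts $\boldsymbol w_i^T\boldsymbol v_t$ for $t_{i-1}\le t<t_i$.

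For $s\le t$, let $u_s[t]$ be the prediction given by (5) when both sums start at $l=s$. In particular, $u_t[t]=0$. The third algorithm of [1] is

$$\hat x_{y,3}[t]=\sum_{s=1}^t\mu_s[t]\,(u_s[t])^+.$$

It starts from $\mu_1[1]=1$. After seeing $y[t]$, it forms $\nu_s[t]$ by (3) and applies the transition weights of Willems [17]:

$$\mu_s[t+1]=\Big(1-\frac1{2(t+1-s)}\Big)\nu_s[t]\quad(s\le t),\qquad \mu_{t+1}[t+1]=\sum_{s=1}^t\frac{\nu_s[t]}{2(t+1-s)}.\tag{8}$$

This is [1, Fig. 1] with $\nu_s[t]=W_t(s)/\sum_iW_t(i)$. We take $W_1(1)=1$, since the printed value $0$ makes every weight vanish. We also follow the text of [1] in using (5) for the restarted predictors, although the figure ends the matrix sum at $t-1$.

*Theorem 3:* For any such competitor, let $A=2A_y(1+\max_i|\boldsymbol w_i|_1)$ and

$$\Gamma_3=\delta\sum_{i=1}^{r+1}|\boldsymbol w_i|_2^2+p(r+1)A_y^2\ln(n+1)+4A_y^2(3r+1)\ln n+(24+p\kappa)A_y^2.$$

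For all $n$ and $0<\epsilon\le2A\sigma_z^2/A_z$, the regret of $\hat x_{y,3}$ satisfies

$$E\Delta_x\le\Gamma_3,\qquad \Pr\{\Delta_x>\Gamma_3+n\epsilon\}\le\exp\Big(-\frac{n\epsilon^2}{4A^2\sigma_z^2}\Big).$$

The last term of $\Gamma_3$ depends on neither $n$ nor $r$. The proof treats each segment separately.

*Proof of Theorem 3:* Consider a segment of length $L$ that starts at $s$. Summing (4) over it and using (8) gives

$$\sum_{t=s}^{s+L-1}\left\{(y[t]-\hat x_{y,3}[t])^2-(y[t]-u_s[t])^2\right\}\le c\ln\frac{\nu_s[s+L-1]}{\mu_s[s]\,P},\qquad P=\prod_{k=1}^{L-1}\Big(1-\frac1{2k}\Big).$$

Here $\nu_s[s+L-1]\le1$, and $\mu_s[s]\ge1/(2n)$ by (8). Using $(1-\frac1{2k})^2\ge\frac{k-1}k$ for $k\ge2$ gives $P^2\ge1/(4L)$. Since $\ln a\le a/e$, the right side is at most

$$4A_y^2\ln(16n^2L)\le4A_y^2\,(3\ln n+6L/n).\tag{9}$$

On the first segment $\mu_1[1]=1$, so $3\ln n$ can be replaced by $\ln n$.

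The proof of (7) used only that the outcomes and the entries of the regressors are bounded by $A_y$. It therefore applies to $u_s$ on this segment. The loss of $u_s$ on $y$ exceeds that of the segment's vector $\boldsymbol w_i$ by at most

$$\delta|\boldsymbol w_i|_2^2+pA_y^2\ln(1+\kappa L)\le\delta|\boldsymbol w_i|_2^2+pA_y^2\big(\ln(n+1)+\kappa L/n\big).\tag{10}$$

Add (9) and (10) over the $r+1$ segments. The ratios $L/n$ sum to one, so $\Delta_y\le\Gamma_3$. Since $|g_t|\le A$, Lemma 1 gives both claims. □

## III. Examples and Remarks

The proofs above are complete. This section explains how the statements relate to their printed forms in [1].

*The deviation term.* As printed, [1, (5), (14), (21)] bound the total regret by $O(\ln n)$ with probability $1-2e^{-n\epsilon^2B}$, for fixed $\epsilon$ and $B=1/(4A^2\sigma_z^2)$. One example refutes all three.

Let $x[t]=0$, let $z[t]=\pm1$ with equal probability, and compete with the zero predictor, so that $\Delta_x=\sum_t\hat x[t]^2$. For Theorem 1, take the class of constants $\{0,1\}$. With probability $2^{-k}$, the first $k$ observations all equal one. Our bounds on $\Delta_y$, against the constant $1$ or the predictor $y[t-1]$, then give $\sum_{t\le k}(1-\hat x[t])^2=O(\ln k)$ for each algorithm. Since $a^2\ge\frac12-(1-a)^2$,

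$$\Pr\{\Delta_x\ge k/2-O(\ln k)\}\ge2^{-k},\qquad 2\le k\le n.\tag{11}$$

Taking $k=\lceil\sqrt n\rceil$ contradicts the printed bounds for large $n$.

The same example shows that $K$ in Theorem 2 cannot be an absolute constant. With $\epsilon=A$, the failure probability in that theorem is $e^{-n/4}$. Taking $k=\lceil n/4\rceil$ in (11) forces $K\ge1/(8A)=1/(16A_yp^2\kappa)$.

*The term $O(\delta)$.* The remainder in Theorem 2 cannot tend to zero with $\delta$. Take $p=1$, $\boldsymbol w=0$, $A_x=1$ and the signal $(1,1,-1,-1,1)$. As $\delta$ and $A_z$ tend to zero, the predictions tend to $(0,0,\frac12,0,-\frac14)$. The regret tends to $29/16$, which exceeds $\ln6$.

*Pointwise bounds on $\hat x_{y,2}$.* The proof in [1] uses $|\hat x_{y,2}[t]|\le p^2A_y^3/\lambda_{\min}(\boldsymbol R_t)$. This fails for $p=1$ and $y[t]=1$, $t\ge1$: the left side is $(t-2)/(\delta+t-1)\to1$, while the right side tends to zero. The bound does hold with $\boldsymbol R_t/t$ in place of $\boldsymbol R_t$, because $|\boldsymbol v_t|_2|\boldsymbol b_{t-1}|_2\le tpA_y^3$. Suppose, then, that $\lambda_\infty$ is read as a prescribed lower bound on the eigenvalues of these normalized matrices. On the event that this lower bound holds, (1) gives the probability bound of Theorem 2 with $K=1$.

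With $\lambda_\infty=\delta$, one can also choose $K$ to depend on $p$ and $\kappa$ alone. To see this, we adapt the minimum phase argument of Vaidyanathan, Tuqan and Kirac [18]. Fix $t$ and set $y[t]=0$, which does not change $\tilde{\boldsymbol w}_t$. On complex polynomials $q(\zeta)=\sum_{k=0}^pq_k\zeta^k$, use the inner product whose norm is

$$\|q\|^2=\delta\sum_k|q_k|^2+\sum_{l=1}^t\Big|\sum_kq_ky[l-k]\Big|^2.$$

By (5), the polynomial $a(\zeta)=1-\sum_{k=1}^p\tilde w_{t,k}\zeta^k=\prod_{k=1}^p(1-\rho_k\zeta)$ is orthogonal to $\zeta,\ldots,\zeta^p$. Remove one factor, writing $a=(1-\rho\zeta)q$. Then $q=a+\rho\zeta q$ is an orthogonal sum, so

$$|\rho|^2\|\zeta q\|^2\le\|q\|^2=\|\zeta q\|^2+\Big|\sum_{k<p}q_ky[t-k]\Big|^2\le(1+p\kappa)\|\zeta q\|^2,$$

where the last step is the Cauchy–Schwarz inequality. Hence $|\tilde{\boldsymbol w}_t|_1\le H\triangleq(1+\sqrt{1+p\kappa})^p$. It follows that $|g_t|\le KA$ for $K=\max\{1,H/(p^2\kappa)\}$. Applying (1) with $KA$ and $K\epsilon$ gives Theorem 2 with this $K$.

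## IV. Conclusion

The three theorems of Kozat and Singer follow from two one-step inequalities, (4) and (6), and one use of Markov's inequality. The argument assumes no earlier regret or concentration theorem. It retains the original algorithms, logarithmic terms, exponents and ranges of $\epsilon$, and it makes every remainder explicit.
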